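# Adaptively Exploiting d-Separators with Fixed but Unknown Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an observed variable with $M$ values d-separates $K$ interventions from the reward, causal bandit algorithms reduce regret from order $\sqrt{KT}$ to order $\sqrt{MT}$. They take as input the law of that variable under every intervention (the *marginals*). Without this input nothing can be gained, if the marginals may be chosen anew for each horizon. We show that for every *fixed* family of marginals the improvement is recovered at long horizons, with no such input and uniformly over reward mechanisms.

We treat finite action and context sets, and the class of environments whose mean rewards are linear in the marginals. This class covers observed d-separators, and hidden ones with a full-rank proxy. For any fixed marginals of rank at least two, policies that are given no marginals attain:

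- $1+o(1)$ times the i.i.d. minimax regret on this class with known marginals, as $T\to\infty$;
- the whole Pareto frontier between regret on this class and worst-case regret, up to logarithms and for $T$ beyond a threshold, even against an adaptive adversary who controls the reward mechanism.

The threshold must depend on the marginals. In the i.i.d. case it is polynomial, with high probability, for randomly perturbed marginals. We also show that a further gain, due to overlapping marginals, does require knowing them.

## 1 Introduction

An experimenter choosing among many interventions often measures an intermediate variable through which they may all act. If they do, each trial is informative about the interventions that were not tried. Lu et al. [17] turned this into $\tilde O(\sqrt{MT})$ regret. Bilodeau, Wang and Roy [5] isolated the property responsible, called it *conditionally benign*, and asked how well one can do without knowing whether it holds. Liu, Attias and Roy [16] found the optimal trade-off: regret $B$ on benign environments costs regret $KT/B$ in the worst case.

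These results assume that the experimenter already knows how each intervention affects the intermediate variable. An error $\eta$ in that knowledge adds a term of order $\eta T$ to the bound of [5], so the required accuracy is of order $T^{-1/2}$. Moreover, with unknown marginals the minimax regret over benign environments is again $\sqrt{KT}$ [16]. The causal advantage therefore seems to require a large earlier experiment.

That lower bound selects the marginals separately for each horizon. In the definition of adaptivity in [5], by contrast, one fixes the marginals and takes the worst case over reward mechanisms. This describes a system whose intermediate effects stay put while the differences in final reward may be arbitrarily small. In that order of quantifiers, must the marginals be known?

**Contributions.** We study *linearly benign* environments, which include all conditionally benign ones. Let $r\le\min\{K,M\}$ be the rank of the marginals. None of our policies receives the marginals, their rank, or a causal graph.

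1. In i.i.d. environments, an elimination algorithm with parameter $B$ has regret $\tilde O(B+KT/B)$ always. On linearly benign environments it has regret $\tilde O(B+\sqrt{rT})$, once $B$ exceeds a constant determined by the marginals (Theorem 4.1).
2. The same guarantees hold, with a larger threshold, against adaptive adversaries who keep the marginals fixed (Theorem 4.4).
3. For every fixed marginal family with $r\ge2$ and all large $T$, this trade-off is optimal up to logarithms, even among policies that know the marginals (Corollary 5.2).
4. For such a family, the i.i.d. minimax regret on the linearly benign class is attained with asymptotic ratio one (Theorem 5.3).

**Impact.** Strict adaptation to d-separation is impossible [5]. Adaptation to the marginals turns out to be asymptotically free on the linearly benign class. An error in the marginals only has to be paid in proportion to the differences in reward still under consideration.

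## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal A$ and $\mathcal Z$ be finite sets of sizes $K,M\ge2$. An *environment* $\nu$ assigns to each action $a$ a law $\nu_a$ on $\mathcal Z\times[0,1]$. On round $t$, a possibly randomized policy selects $A_t$ and then sees $(Z_t,Y_t)\sim\nu_{A_t}$. Write $\mu_a$ for the mean reward and $q_a\in\mathbb R^M$ for the law of $Z$ under $a$. The regret is
$$R_{\nu,\pi}(T)=T\max_a\mu_a-\mathbb E\sum_{t\le T}\mu_{A_t}.$$

An *adaptive adversary* instead chooses an environment $\nu_t$, with mean vector $\mu_t$, as a function of the past. Regret is then $\mathbb E\max_b\sum_t(\mu_t(b)-\mu_t(A_t))$.

A policy is *marginal-free* if its only inputs are $\mathcal A,\mathcal Z,T$ and possibly a tuning parameter $B$. Let $Q$ be the matrix with rows $q_a$, let $Q_S$ consist of the rows in $S\subseteq\mathcal A$, and let $r=\operatorname{rank}Q$. The column space $L_q\subseteq\mathbb R^K$ contains the constant vectors. Unmarked vector norms are Euclidean. We set $\Lambda=\log(8KT^2)$, and $C$ denotes a universal constant.

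If $x$ is the empirical law of $n$ draws from $q_a$, then $\mathbb E\|x-q_a\|\le n^{-1/2}$. McDiarmid's inequality gives
$$\mathbb P\big(\|x-q_a\|>2\sqrt{\Lambda/n}\big)\le e^{-\Lambda}.\tag{2.1}$$

### 2.2 Specific Algorithms

Our first policy solves at most one convex design problem per phase. The other two, which we do not claim to be computationally efficient, are specified with their proofs.

**Algorithm 1: phased elimination with estimated marginals, PEM($B$), for $B\ge K$.** Start with $S=\mathcal A$ and $c=1/2$. In phase $\ell=1,2,\dots$, put $\varepsilon=2^{-\ell}$ and $\eta=\max\{\varepsilon,|S|/B\}$. Carry out the following steps, stopping after $T$ rounds in total.

1. Play each $a\in S$ exactly $\lceil4\Lambda/\eta^2\rceil$ times. Let $x_a$ be the empirical law of the resulting contexts.
2. If $\eta=\varepsilon$, the phase is *direct*. Let $\hat\mu_a$ be the average reward from step 1.
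3. Otherwise the phase is *pooled*. Choose a distribution $\omega$ on $S$ maximizing $\log\det V$, where $V=\eta^2I+\sum_a\omega_ax_ax_a^\top$. Put
$$D=\max_{a\in S}x_a^\top V^{-1}x_a,\qquad N=2(D+1)\Lambda/\varepsilon^2.$$
Play each $a$ a further $\lceil N\omega_a\rceil$ times, with average reward $\bar Y_a$, and set
$$\hat\mu_b=c+x_b^\top V^{-1}\sum_a\omega_ax_a(\bar Y_a-c).$$
4. Replace $c$ by $\max_{a\in S}\hat\mu_a$. Remove from $S$ every $a$ with $\hat\mu_a<c-2\varepsilon$.

## 3 Linearly Benign Property

**Definition 3.1.** An environment with marginals $q$ is *linearly benign* if $\mu\in L_q$.

Recall that it is *conditionally benign* if the law of $Y$ given $Z$ is common to all actions [5]. Among the environments with marginals $q$, we write $\mathcal B(q)$ for the conditionally benign ones, $\mathcal L(q)$ for the linearly benign ones, and $\mathcal E(q)$ for all of them. Proofs for this section are in Appendix A.

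**Proposition 3.2.** *Each of the following implies that an environment is linearly benign.*

*(a) It is conditionally benign.*

*(b) There is a hidden variable $U$ on a finite set $\mathcal U$ such that $\mathbb E[Y\mid U]$ and $\mathbb P(Z\mid U)$ do not depend on the action, and the vectors $\mathbb P(Z\mid U=u)$ are linearly independent. In this case $r\le|\mathcal U|$.*

*(c) $Y=f(Z)+\xi$, where $\xi$ may be confounded with $Z$ but has the same mean under every action.*

In (b) the d-separator is never observed, and $Z$ need not cause the reward.

For nonempty $S\subseteq\mathcal A$, let $H_q(S)$ be the least number such that every $v$ in the column space of $Q_S$ equals $Q_Sg$ for some $g$ with $\|g\|\le H_q(S)\|v\|_\infty$. Let $\Sigma_q$ be the set of singular values of the matrices $Q_J$, over all nonempty $J$ with linearly independent rows. Put $\sigma_q=\min\Sigma_q$. Then $\sigma_q\in(0,1]$ for **every** $q$, because exact linear dependencies among the rows are allowed.

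**Lemma 3.3.** *$H_q(S)\le\sqrt r/\sigma_q$ for every nonempty $S$.*

This explains PEM. If $\mu=Qf$, the plug-in error $(x_a-q_a)\cdot f$ does not shrink as the surviving actions approach a tie. But on the survivors, the centred means have another representation $Q_Sg$, in which $g$ is as small as their differences. The error $(x_a-q_a)\cdot g$ is proportional to those differences.

An adversary can keep the rewards far from a tie, so that case needs a stronger fact. Let $L\subseteq\mathbb R^K$ be a subspace, and let $x_a$ be the rows of a matrix whose columns form a basis of $L$. For a distribution $p$ on $\mathcal A$ for which the inverse exists, define
$$k^L_p(a,b)=x_a^\top\Big(\sum_cp_cx_cx_c^\top\Big)^{-1}x_b.$$
This positive semidefinite kernel does not depend on the basis. For $y\in L$ it satisfies
$$\sum_ap_ak(b,a)y_a=y_b,\qquad\sum_ap_ak(b,a)k(a,c)=k(b,c),\qquad\sum_ap_ak(a,a)=\dim L.\tag{3.1}$$
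By the Kiefer–Wolfowitz theorem [10], some distribution $\omega$ has $k^L_\omega(a,a)\le\dim L$ for all $a$, with equality on its support. We call it an *optimal design*.

**Lemma 3.4 (stability under all reweightings).** *Suppose $\sigma_q,\sigma_{q'}\ge s$ and $\max_a\|q_a-q'_a\|\le\zeta$, where $\kappa:=16M^{3/2}\zeta/s\le1$. Then $q$ and $q'$ have the same rank $r$. For every fully supported $p$, write $k$ and $k'$ for the kernels of $L_q$ and $L_{q'}$. There is a symmetric nonnegative matrix $\Gamma$, depending only on $q$ and $p$, such that for all $a,b$,*
$$|k'(a,b)-k(a,b)|\le\kappa\,\Gamma(a,b),\qquad\Gamma(a,b)\le\sqrt{k(a,a)k(b,b)},\qquad\sum_cp_c\Gamma(a,c)\le\frac{\sqrt r}{s}.$$

The point is that these bounds do not deteriorate as entries of $p$ approach zero.

## 4 Analysis of Marginal-Free Algorithms

Proofs for this section are in Appendix B.

**Theorem 4.1.** *Let $B\ge K$. In i.i.d. environments, PEM($B$) has the following guarantees.*

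*(a) In every environment, $R(T)\le CB\Lambda^2+8KT/B$.*

*(b) Suppose $B\ge48\sqrt r\,|S|H_q(S)$ for all $S$ with $|S|>B^2/T$, which holds if $B\ge48rK/\sigma_q$. Then, for every $\nu\in\mathcal L(q)$,*
$$R(T)\le C\big(B\Lambda^2+\sqrt{r\Lambda T}\big).$$

*(c) For any $q$, let $\tau$ be the largest element of $\Sigma_q\cup\{0\}$ below $96rK/B$. Then, for every $\nu\in\mathcal B(q)$,*
$$R(T)\le C\big(B\Lambda^2+\sqrt{r\Lambda T}+r\sqrt M\,\tau T\big).$$

A threshold of order $K/\sigma_q$ cannot be avoided in general. Take $Y=Z\in\{0,1\}$, with one action of mean $1/2+\Delta$ and the others of mean $1/2$. Then $\sigma_q\asymp\Delta$. At $\Delta\asymp\sqrt{K/T}$, the classical lower bound [2] forces regret of order $\sqrt{KT}\asymp K/\sigma_q$.

However, a given marginal family can be hard only on a bounded number of scales.

**Corollary 4.2.** *For every $q$, PEM($\sqrt T$) has regret $\tilde O(\sqrt{rT})$ uniformly on $\mathcal B(q)$, at all horizons $T\ge K^2$ outside a union of at most $rK^r$ intervals. The endpoints of each interval have ratio $96^2r^3MK^2$. The hidden constant is universal.*

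Although $\sigma_q$ can be very small, a random perturbation makes the threshold in Theorem 4.1(b) polynomial.

**Corollary 4.3.** *Let $q_a=(1-\rho)\bar q_a+\rho u_a$, where $\bar q$ is arbitrary, $\rho\in(0,1]$, and the $u_a$ are independent and uniform on the simplex. Put*
$$m=\lceil M\log(180M^{3/2}K/\rho)+\log(2/\delta)\rceil,\qquad B=\max\{\sqrt{mT},\,2880M^2K/\rho\}.$$
*With probability at least $1-\delta$ over $q$, PEM($B$) has regret $\tilde O(\sqrt{MT}+M^2K/\rho)$ simultaneously for all $T$ and all $\nu\in\mathcal L(q)$.*

The reward mechanism here may be chosen after the perturbation is seen. We next let it change on every round.

**Theorem 4.4.** *For $K\le B\le\sqrt{KT}$, there is a marginal-free policy with both of the following guarantees.*

*(a) Against every adaptive adversary, $R(T)\le C\Lambda^{3/2}KT/B$.*

*(b) If $B\ge2^{16}K^3M^5\Lambda^3/\sigma_q^4$, then against every adaptive adversary that always plays in $\mathcal L(q)$,*
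$$R(T)\le C\big(B+\sqrt{rT}\big)\sqrt{\log K}.$$

With $B=\sqrt T$, the regret in (b) is $O(\sqrt{rT\log K})$ for every fixed $q$ and all large $T$.

## 5 Adaptivity to the Marginals

We now compare with policies that know $q$. Proofs are in Appendix C.

**Theorem 5.1.** *Let $r\ge2$ and $T\ge r$. For any policy, which may depend on $q$, let $R_1$ and $R_2$ be its worst-case regrets on $\mathcal L(q)$ and $\mathcal E(q)$. Then*
$$R_1\ge\sqrt{(r-1)T}/12.$$
*If $R_2\le T/128$, then also $R_1R_2\ge KT/3000$.*

**Corollary 5.2.** *Fix $q$ with $r\ge2$, and let $T\ge48^2rK^2/\sigma_q^2$. Up to logarithmic factors, the Pareto frontier between $\mathcal L(q)$ and $\mathcal E(q)$ is*
$$\{(B,\;KT/B):\ \sqrt{rT}\le B\le\sqrt{KT}\},$$
*whether or not the policy is given $q$. For all sufficiently large $T$, the same holds against adaptive adversaries playing in these two classes.*

If only the linearly benign class matters, not even a constant factor is lost. Let
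$$V_T(q)=\inf_\pi\sup_{\nu\in\mathcal L(q)}R_{\nu,\pi}(T),$$
where the infimum includes policies built for $q$.

**Theorem 5.3.** *There are marginal-free policies $(\pi_T)$ such that, for every $q$ with $r\ge2$,*
$$\lim_{T\to\infty}\frac{\sup_{\nu\in\mathcal L(q)}R_{\nu,\pi_T}(T)}{V_T(q)}=1.$$

One cannot replace $\mathcal L(q)$ by $\mathcal B(q)$ here. On $\mathcal B(q)$, known marginals that overlap allow regret far below $\sqrt{rT}$ [8]. The next result shows that this further gain can be lost entirely.

**Proposition 5.4.** *Let $M\ge4$ be even and $K\ge M/2$. There is a nonempty open set $\mathcal O$ of marginal families with the following properties. A policy given $q\in\mathcal O$ can attain regret $C\sqrt{T\log K}$ on $\mathcal B(q)$. Every sequence of marginal-free policies satisfies, for almost every $q\in\mathcal O$,*
$$\limsup_{T\to\infty}\ \sup_{\nu\in\mathcal B(q)}\frac{R_{\nu,\pi_T}(T)}{\sqrt{MT}}\ge\frac1{256}.$$

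## 6 Related Work

**Causal bandits.** Known marginals were assumed for general graphs by Lattimore, Lattimore and Reid [12], and then in [17, 5]. The closest work is [16]. With known marginals, it establishes the frontier $R_1R_2\approx KT$, the reduction to linear bandits, and the dependence on rank. It also analyses phased elimination with approximate marginals, at a cost linear in $T$, and proves the lower bound discussed in Section 1. Our results are consistent with that bound because they are not uniform in $q$ at a given horizon.

Adversarial rewards with mediator feedback are studied in [8, 21]. Abouei et al. [1] allow unknown marginals for a different objective, best-arm identification. Proposition 3.2(b) uses the standard inversion of a proxy [11].

**Linear bandits.** PEM builds on misspecified phased elimination [14] and regularized designs [7]. Liu, Yin and Wang [15] showed that misspecification proportional to the gaps is harmless when it is assumed. We derive a property of this kind for estimated marginals, uniformly over rewards, from an error bound in the style of Hoffman [9].

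Weighted projections are known to be bounded uniformly in the weights [20], and their determinantal expansion appears in [4]. Lemma 3.4 is a perturbation counterpart of those facts.

**Adversarial methods.** Theorem 4.4 starts from exponential weights for linear bandits [3, 6]. Playing a distribution that differs from the weights is in the spirit of [13]. The combination step uses the Prod update as in [19], and unbalanced guarantees for adversarial model selection appear in [18].

Our lower bounds use standard changes of measure. The product bound adapts the argument of [5, 16], and Proposition 5.4 follows Le Cam's reasoning that superefficiency is confined to null sets.

## 7 Discussion

For a fixed system and a long experiment, the reduction from $K$ actions to $r$ dimensions needs no advance knowledge of the marginals, and neither does the optimal protection against a false causal assumption. The thresholds can be large, and we have not optimized the adversarial one. We leave open whether Theorem 4.4 admits an efficient algorithm, and what the optimal marginal-free regret on $\mathcal B(q)$ is for each individual $q$.

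## A Proofs for Section 3

**Proof of Proposition 3.2.** In (a), $\mu=Qf$ with $f(z)=\mathbb E[Y\mid Z=z]\in[0,1]$, taking $f=0$ on unreachable contexts. In (c), $\mu=Qf+\text{constant}$.

In (b), write $Q=PW$ and $\mu=Ph$. Here $P$ lists the laws of $U$ under the actions, $W$ lists the laws of $Z$ given $U$, and $h=\mathbb E[Y\mid U]$. The matrix $W$ has a right inverse $W^+$, so $\mu=QW^+h$. Also $r\le\operatorname{rank}P\le|\mathcal U|$. ∎

**Proof of Lemma 3.3.** Let $J\subseteq S$ index a basis of the row space of $Q_S$. The minimum-norm solution of $Q_Jg=v_J$ has $\|g\|\le\sqrt r\|v\|_\infty/\sigma_q$. A vector in the column space of $Q_S$ is determined by its entries on $J$, so $Q_Sg=v$. ∎

**Proof of Lemma 3.4.** If $|J|\le M$, then $\|Q_J-Q'_J\|_{\rm op}\le\sqrt M\zeta<s$. So $J$ is independent for $q$ exactly when it is independent for $q'$, and the ranks agree.

Let the columns of $W$ be an orthonormal basis of the row space of $Q$, and put $X=QW$ and $X'=Q'W$. For $|J|=r$, write $[J]=\det X_J$ and $[J]'=\det X'_J$. Both vanish if $J$ is dependent. Otherwise $\|X_J^{-1}\|_{\rm op}\le1/s$, so $X_J^{-1}X'_J$ is within $\kappa/(16M)$ of the identity in operator norm. Hence
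$$e^{-\kappa/8}\le[J]'/[J]\le e^{\kappa/16}.\tag{A.1}$$
In particular $X'$ has rank $r$, so its columns form a basis of $L_{q'}$.

Write $p^J=\prod_{a\in J}p_a$, and let $[I,a]$ be the minor with rows $I$ followed by row $a$. Apply the Cauchy–Binet formula to $\det(\sum_cp_cx_cx_c^\top+txx^\top)$, take the coefficient of $t$, and polarize in $x$. This gives
$$k(a,b)=\frac{\sum_{|I|=r-1}p^I[I,a][I,b]}{\sum_{|J|=r}p^J[J]^2}.$$
Define $\Gamma(a,b)$ by the same expression with $|[I,a][I,b]|$ in the numerator.

By (A.1), passing from $q$ to $q'$ multiplies each normalized summand by a factor in $[e^{-3\kappa/8},e^{3\kappa/8}]\subseteq[1-\kappa,1+\kappa]$. This proves the first inequality. The second is Cauchy–Schwarz.

For the third, group the terms by $J=I\cup\{c\}$:
$$\sum_cp_c\Gamma(a,c)=\sum_{J:[J]\ne0}\frac{p^J[J]^2}{\sum_{J'}p^{J'}[J']^2}\ \sum_{c\in J}\frac{|[J\setminus c,a]|}{|[J]|}.$$
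By Cramer's rule, the inner sum is $\|X_J^{-\top}x_a\|_1\le\sqrt r/s$. The outer sum is an average. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Concentration.** To define the following events, let the last phase run past $T$. In a pooled phase write $h_{ba}=x_b^\top V^{-1}x_a$, so that $\sum_a\omega_ah_{ba}^2\le D$. Let $\mathcal G$ be the event that, in every phase and for every $b\in S$:

- $\|x_b-q_b\|\le\eta$;
- $|\hat\mu_b-\mu_b|\le\varepsilon$, if the phase is direct;
- $|\sum_a\omega_ah_{ba}(\bar Y_a-\mu_a)|\le\varepsilon/2$, if the phase is pooled.

In the last sum, the squared coefficients of the individual rewards add up to at most $D/N$. Each step uses fresh samples. So (2.1) and Hoeffding's inequality, applied conditionally, give $\mathbb P(\mathcal G^c)\le3KTe^{-\Lambda}\le1/T$. The complement of $\mathcal G$ contributes at most $1$ to the regret, and we work on $\mathcal G$.

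**Cost of a phase.** Call a phase *accurate* if $|\hat\mu_b-\mu_b|\le\varepsilon$ on $S$. Suppose all phases before the current one were accurate. Then $S$ contains an optimal action, $c\in[-1/2,3/2]$, and
$$\max_b\mu_b-\mu_a\le8\varepsilon,\qquad|\mu_a-c|\le6\varepsilon\qquad(a\in S).\tag{B.1}$$
Since $\varepsilon|S|/B\le\eta^2\le1$, step 1 costs at most $40\Lambda B$. A completed phase lasts at least $\varepsilon^{-2}$ rounds, so there are $O(\Lambda)$ phases.

**Part (a).** Every phase with $\varepsilon\ge K/B$ is direct, hence accurate. These phases cost $O(B\Lambda^2)$ in total. By (B.1), every action played afterwards has gap at most $8K/B$.

**Pooled phases.** Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\sum_a\omega_ax_ax_a^\top$. Each $x_a$ is within $\eta$ of the $r$-dimensional row space of $Q$, so $\sum_{i>r}s_i\le\eta^2$. First-order optimality of $\omega$ gives
$$D=\sum_a\omega_ax_a^\top V^{-1}x_a=\sum_i\frac{s_i}{s_i+\eta^2}\le r+1.$$
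Under (B.1), step 3 therefore costs $O(r\Lambda/\varepsilon+K\varepsilon)$. Sum this over $\varepsilon\ge\sqrt{r\Lambda/T}$, and bound later gaps by $8\sqrt{r\Lambda/T}$. All phases whose predecessors are accurate thus cost $O(B\Lambda^2+\sqrt{r\Lambda T})$ together.

It remains to check accuracy. Take any $g\in\mathbb R^M$ and put $\zeta=\max_{a\in S}|\mu_a-c-q_a\cdot g|$. Then $\mu_a-c=x_a\cdot g+e_a$, with $|e_a|\le\zeta+\eta\|g\|$. The bias of $\hat\mu_b$ equals
$$-\eta^2x_b^\top V^{-1}g+\sum_a\omega_ah_{ba}e_a-e_b.$$
Its absolute value is at most
$$\sqrt D\,\eta\|g\|+(\sqrt D+1)(\zeta+\eta\|g\|)\le4\sqrt r\,(\zeta+\eta\|g\|).\tag{B.2}$$
The phase is accurate if some $g$ makes this at most $\varepsilon/2$.

**Part (b).** A pooled phase with $|S|\le B^2/T$ does not finish step 1 within $T$ rounds, so its accuracy is irrelevant. In any other pooled phase, (B.1) and $\mu-c\mathbf1\in L_q$ provide $g$ with $\zeta=0$ and $\|g\|\le6\varepsilon H_q(S)$. Then (B.2) is at most
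$$24\sqrt r\,\varepsilon|S|H_q(S)/B\le\varepsilon/2.$$
By induction all completed phases are accurate. Lemma 3.3 gives the simpler sufficient condition.

**Part (c).** Write $\mu=Qf$ with $f\in[0,1]^M$, and put $h=f-c\mathbf1$ and $s=96rK/B$. Choose $J\subseteq S$ to index a basis of the rows of $Q_S$ of maximal volume. By Cramer's rule, every row of $Q_S$ is a combination of these rows with coefficients in $[-1,1]$.

Let $g$ be the projection of $h$ onto the right singular vectors of $Q_J$ with singular value at least $s$. The remaining singular values are at most $\tau$. Therefore
$$\|g\|\le\frac{\|Q_Jh\|}{s}\le\frac{6\sqrt r\,\varepsilon}{s},\qquad\zeta\le\|Q_J(h-g)\|_1\le\tfrac32\sqrt{rM}\,\tau.$$
So (B.2) is at most $\varepsilon/4+6r\sqrt M\tau$. Phases are accurate while $\varepsilon\ge24r\sqrt M\tau$. By (B.1), all later gaps are at most $192r\sqrt M\tau$. ∎

### B.2 Proofs of the corollaries

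**Proof of Corollary 4.2.** Theorem 4.1(c) gives the claimed regret unless some $\varsigma\in\Sigma_q$ satisfies
$$(rMT)^{-1/2}<\varsigma<96rK/\sqrt T.$$
For each $\varsigma$, this confines $T$ to an interval of the stated ratio. Finally, $|\Sigma_q|\le rK^r$. ∎

**Proof of Corollary 4.3.** Put $\chi=4M^{3/2}/\rho$. We claim that $\mathbb P(|q_a\cdot g|\le t)\le\chi t$ for every unit vector $g$ and every $t>0$. Let $w=\max_zg_z-\min_zg_z$.

If $w<1/(2\sqrt M)$, then $|q_a\cdot g|>1/(2\sqrt M)$ always, which implies the claim. Otherwise, we use that $u_a\cdot g$ has density at most $(M-1)/w$. Indeed, the simplex contains the two cones joining any level section to the extreme vertices. The probability is then at most $2tM/(\rho w)\le\chi t$.

Let $t_j=j/(2e^2\chi K)$, and take a $t_1$-net of the unit sphere of size at most $(3/t_1)^M$. For a net point $g$, the probability that at least $j$ actions have $|q_a\cdot g|\le2t_j$ is at most
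$$(eK/j)^j(2\chi t_j)^j=e^{-j}.$$
A union bound over the net and over $j\ge m$ has total at most $\delta$.

Outside this event, $\|Q_Sg\|_\infty\ge t_{|S|}\|g\|$ for all $g$ and all $|S|\ge m$. Hence $|S|H_q(S)\le60M^{3/2}K/\rho$ for such $S$, and Theorem 4.1(b) applies. ∎

### B.3 Exponential weights with a correction

We first construct a learner for a finite family of nearby subspaces. A single exponential weighting over actions and subspaces would pay for the logarithm of the family's size in its leading term. We instead weight the small differences between subspaces at a much larger learning rate, and cancel the resulting drift by tilting the action distribution.

Let $L$ and $(L_j)_{j\in\mathcal N}$ be $r$-dimensional subspaces containing $\mathbf1$. For fully supported $p$, write
$$k=k_p^L,\qquad k_j=k_p^{L_j},\qquad\delta_j=k_j-k,\qquad\ell_b=k(b,b).$$
Assume there is $\kappa>0$ with $\kappa r\le1$ and $\kappa\log|\mathcal N|\le1$ such that, for each $p$, some symmetric $\Gamma$ satisfies, for all $j,a,b$,
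$$|\delta_j(a,b)|\le\kappa\Gamma(a,b),\qquad\Gamma(a,b)\le\sqrt{\ell_a\ell_b},\qquad\kappa\sum_cp_c\Gamma(a,c)\le\tfrac14.\tag{B.3}$$

On each round the learner proposes a distribution $\tilde p_t$. With conditional probability $\alpha$, it receives *feedback*: an action $A\sim\tilde p_t$ and its reward $Y$.

**Lemma B.1.** *There is a learner with the following guarantee. Suppose that for some fixed $j^*\in\mathcal N$, the adversary's means satisfy*
$$\Big|\mu_t(b)-\sum_ap_ak_{j^*}(b,a)\mu_t(a)\Big|\le1/T\quad\text{for all }t,\ b\text{ and fully supported }p.\tag{B.4}$$
*Then, for every stopping time $\tau\le T$,*
$$\mathbb E\max_b\sum_{t\le\tau}\big(\mu_t(b)-\langle\tilde p_t,\mu_t\rangle\big)\le80\sqrt{rT\log K/\alpha}.$$

**Proof.** Put $\lambda=\sqrt{\alpha\log K/(rT)}$, $\gamma=8\lambda r/\alpha$ and $\beta=\lambda/\kappa$. If $\gamma>1/2$, the claimed bound exceeds $T$. So assume $\gamma\le1/2$, which gives $\lambda\le1/16$.

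*The learner.* It maintains scores $G_b$ and $C_{bj}$, initially zero, together with
$$U_b=\frac1\beta\log\sum_je^{\beta C_{bj}},\qquad\Phi=\frac1\lambda\log\sum_be^{\lambda(G_b+U_b)}.$$
Define probability vectors $w_b\propto e^{\lambda(G_b+U_b)}$ and $w_{j|b}\propto e^{\beta C_{bj}}$. With $\omega$ an optimal design for $L$, set
$$p=(1-\gamma)w+\gamma\omega,\qquad\xi_a=p_a\sum_{b,j}w_bw_{j|b}\,\delta_j(b,a),\qquad\tilde p=p+\xi.$$
All the subspaces contain $\mathbf1$, so (3.1) gives $\sum_a\xi_a=0$. Since $w\le2p$, (B.3) gives $|\xi_a|\le p_a/2$. Thus $\tilde p$ is a distribution.

Let $\hat y=Yp_A/(\alpha\tilde p_A)$ if there is feedback, and $\hat y=0$ otherwise. The updates are
$$G_b\leftarrow G_b+k(b,A)\hat y+4\lambda\ell_b/\alpha,\qquad C_{bj}\leftarrow C_{bj}+\delta_j(b,A)\hat y.$$

*One round.* Expectations here are conditional on the past and on $\nu_t$, and we drop the time index. For every function $h$,
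$$\mathbb E[h(A)\hat y]=\sum_ap_ah(a)\mu_a,\qquad\mathbb E[h(A)^2\hat y^2]\le\frac2\alpha\sum_ap_ah(a)^2.\tag{B.5}$$
We have $\hat y\le2/\alpha$ and $\ell_b\le r/\gamma=\alpha/(8\lambda)$. Hence $\lambda|k(b,A)\hat y|$ and $\beta|\delta_j(b,A)\hat y|$ are at most $1/4$, and $4\lambda\ell_b/\alpha\le1/2$.

By (B.3), (B.5) and (3.1),
$$\mathbb E\max_j(\delta_j(b,A)\hat y)^2\le2\kappa^2r\ell_b/\alpha.$$
This also bounds the second moment of the increment $\Delta U_b$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and $\kappa r\le1$,
$$\mathbb E\Delta U_b\le\sum_jw_{j|b}\sum_ap_a\delta_j(b,a)\mu_a+2\lambda\ell_b/\alpha.$$

The increment $z_b=\Delta G_b+\Delta U_b$ satisfies $\lambda|z_b|\le1$ and $\mathbb Ez_b^2\le3(2+1+2)\ell_b/\alpha$. Let $\bar\mu_b=\sum_ap_ak(b,a)\mu_a$. Since $\sum_bw_b\ell_b\le2r$,
$$\mathbb E\Delta\Phi\le\sum_bw_b\,\mathbb E[z_b+\lambda z_b^2]\le\langle w,\bar\mu\rangle+\langle\xi,\mu\rangle+42\lambda r/\alpha.$$

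Because $\mathbf1\in L$, we have $\langle p,\bar\mu\rangle=\langle p,\mu\rangle$. By (B.3) and (B.4), $\|\bar\mu-\mu\|_\infty\le5/4$. Consequently
$$\langle w,\bar\mu\rangle=\langle p,\mu\rangle+\gamma\langle w-\omega,\bar\mu\rangle\le\langle p,\mu\rangle+4\gamma.$$
Recalling that $\tilde p=p+\xi$, we obtain
$$\mathbb E\Delta\Phi\le\langle\tilde p,\mu\rangle+74\lambda r/\alpha.\tag{B.6}$$

*The comparator.* The variable $h=k_{j^*}(b,A)\hat y$ satisfies
$$\lambda|h|\le\tfrac12,\qquad\mathbb Eh\ge\mu_b-1/T,\qquad\mathbb Eh^2\le2k_{j^*}(b,b)/\alpha\le4\ell_b/\alpha.$$
So $\mathbb Ee^{-\lambda h}\le\exp(-\lambda(\mu_b-1/T)+4\lambda^2\ell_b/\alpha)$. It follows that, for each $b$,
$$\exp\Big(\lambda\Big[\sum_{s\le t}(\mu_s(b)-1/T)-G_b(t)-C_{bj^*}(t)\Big]\Big)$$
is a supermartingale starting at one. Sum over $b$, stop at $\tau$, and apply Jensen's inequality. Since $\Phi\ge G_b+C_{bj^*}$, this yields
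$$\mathbb E\max_b\sum_{t\le\tau}\mu_t(b)\le\mathbb E\Phi(\tau)+1+\frac{\log K}\lambda.$$
Finally, $\Phi(0)\le(\log K+1)/\lambda$. Summing (B.6) bounds the regret by
$$1+(2\log K+1)/\lambda+74\lambda rT/\alpha\le80\sqrt{rT\log K/\alpha}.\qquad∎$$

Taking $L=\mathbb R^K$ as the only subspace, with $\Gamma=0$ and $\kappa=1/K$, gives an *unstructured learner*. Its bound, with $r=K$, holds against every adversary.

### B.4 Proof of Theorem 4.4

**Estimating the marginals.** Play each action $n=\lceil B/K\rceil$ times, at a cost of at most $2B$. Let $x$ be the empirical marginals, and put
$$\eta=2\sqrt{\Lambda/n},\qquad h=KM\log(3T),\qquad s=(128M^{3/2}h\eta)^{1/2}.$$
Let $\mathcal Q$ consist of the marginal families $q'$ with $\max_a\|q'_a-x_a\|\le\eta$ and $\sigma_{q'}\ge s$.

If $\mathcal Q$ is empty, the *structured learner* always proposes the uniform distribution. Otherwise $s\le1$. Choose $q^0\in\mathcal Q$ and a maximal $\eta/T$-separated set $\mathcal N\subseteq\mathcal Q$, in the norm $\max_a\|\cdot\|$. A volume comparison gives $\log|\mathcal N|\le h$.

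Lemma 3.4 with $\zeta=2\eta$ has $\kappa=s/(4h)$. It verifies (B.3) for $L=L_{q^0}$ and the subspaces of the members of $\mathcal N$. The conditions $\kappa r\le1$ and $\kappa\log|\mathcal N|\le1$ also hold. The structured learner is then that of Lemma B.1, with feedback probability $1/2$.

Under the hypotheses of part (b), $s\le\sigma_q$. The initial contexts are independent with laws $q_a$, whatever the adversary does with the rewards. So (2.1) gives $q\in\mathcal Q$ with probability at least $1-1/T$. On this event, apply Lemma 3.4 to $q$ and its nearest member of $\mathcal N$, with $\zeta=\eta/T$. Together with (3.1), this proves (B.4).

**Combining the learners.** Index the remaining rounds from $1$. Put
$$\alpha=\frac{B^2}{4KT}\le\frac14,\qquad\theta=320\sqrt{KT\log K/\alpha},\qquad\psi_1=\alpha.$$
Run the structured learner alongside an unstructured learner with feedback probability $\alpha$. On round $t$:

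- with probability $1/2$, follow the structured learner and give it feedback (event $E_t$);
- with probability $\alpha$, follow the unstructured learner and give it feedback (event $F_t$);
- with probability $\psi_t$, follow the unstructured learner without feedback;
- otherwise, follow the structured learner without feedback.

Then update
$$d_t=Y_t\big(\mathbf1_{F_t}/\alpha-2\cdot\mathbf1_{E_t}\big),\qquad\psi_{t+1}=\psi_t(1+d_t/\theta).$$
As soon as $\psi_{t+1}>1/4$, switch permanently to a fresh unstructured learner with feedback probability one. Let $\tau$ be the round on which this happens, or the last round if it never does.

**Analysis.** Let $m_t$ and $u_t$ be the mean rewards of the structured and unstructured proposals. Let $\mathcal R_m$ and $\mathcal R_u$ be their regrets up to $\tau$, in the sense of Lemma B.1. Then $\mathcal R_u\le\theta/4$.

The conditional mean of $d_t$ is $u_t-m_t$. Therefore
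$$\mathbb E\sum_{t\le\tau}Y_t=\mathbb E\sum_{t\le\tau}\big[(1-\alpha)m_t+\alpha u_t\big]+\theta(\mathbb E\psi_{\tau+1}-\alpha).$$
The expected regret after a switch is at most $(\theta/4)\,\mathbb P(\text{switch})\le\theta\,\mathbb E\psi_{\tau+1}$. Regret is subadditive over consecutive blocks of rounds, so
$$R(T)\le2B+(1-\alpha)\mathcal R_m+\tfrac54\alpha\theta,\qquad\alpha\theta=160B\sqrt{\log K}.\tag{B.7}$$

For (b), Lemma B.1 gives $\mathcal R_m\le1+80\sqrt{2rT\log K}$, and (B.7) finishes the proof.

For (a), note that $|d_t|/\theta\le1/2$, that $\psi_{\tau+1}\le1$, and that the conditional second moment of $d_t$ is at most $2/\alpha$. Summing $\log(1+x)\ge x-x^2$ with $x=d_t/\theta$ gives
$$\mathcal R_m-\mathcal R_u=\mathbb E\sum_{t\le\tau}d_t\le\theta\log\frac1\alpha+\frac{2T}{\alpha\theta}\le\theta(\Lambda+1).$$
Substitute this and $\theta=640KT\sqrt{\log K}/B$ into (B.7), and use $B\le KT/B$. ∎

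## C Proofs for Section 5

We use Pinsker's inequality and the divergence decomposition. The latter says that the KL divergence between two runs of a policy is the sum of the per-action divergences, weighted by the expected numbers of plays in the first run. Let $N_a$ denote the number of plays of $a$.

### C.1 Proofs of Theorem 5.1 and Corollary 5.2

All environments here draw $Z\sim q_a$ independently of a Bernoulli reward.

**The first bound.** Let $\omega$ be an optimal design for $L_q$, and put $k_0=k_\omega^{L_q}-1$. By (3.1),
$$\sum_b\omega_bk_0(a,b)=0,\qquad\sum_b\omega_bk_0(a,b)k_0(b,c)=k_0(a,c).$$
Hence $|k_0|\le r-1$, and $k_0(b,b)=r-1$ on the support of $\omega$.

Let $\Delta=\sqrt{(r-1)/(32T)}$, draw $b\sim\omega$, and use the means
$$\mu^b_a=\tfrac12+\Delta\,k_0(a,b)/(r-1).$$
These lie in $L_q$. The sum of the $\mu^b$-gaps of the actions played lies in $[0,2\Delta T]$. If the data are instead generated with all means equal to $1/2$, its expectation, averaged over $b$, is $\Delta T$.

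For $|x|\le1/4$ we have $\mathrm{kl}(\frac12,\frac12+x)\le4x^2$. The average divergence from this null is therefore at most $4T\Delta^2/(r-1)=1/8$, and the average total variation is at most $1/4$. The average regret is at least $\Delta T/2\ge\sqrt{(r-1)T}/12$.

**The product bound.** Choose $v\in L_q$ with minimum $0$ and maximum $1$. After possibly replacing $v$ by $\mathbf1-v$, at least $K/2$ actions have $v_a\le1/2$. Put $\Delta=16R_2/T\le1/8$, and let the null means be $1/2+\Delta v$.

For each such action $a$, form an alternative by raising its mean to $1/2+2\Delta$. By Markov's inequality, the event $N_a>T/2$ has probability at most $1/4$ under the null and at least $7/8$ under the alternative. Their divergence is thus at least $1/2$. It is also at most $22\Delta^2\,\mathbb E_0N_a$. Therefore
$$R_1\ge\frac K2\cdot\frac\Delta2\cdot\frac1{44\Delta^2}\ge\frac{KT}{3000R_2}.\qquad∎$$

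**Proof of Corollary 5.2.** The assumption on $T$ gives $\sqrt{rT}\ge48rK/\sigma_q$. Theorem 4.1 therefore attains each listed pair up to logarithms, and for large $T$ so does Theorem 4.4.

Conversely, given any policy, let $B$ be the point of $[\sqrt{rT},\sqrt{KT}]$ nearest to $R_1$. Theorem 5.1 and $R_2\ge R_1$ give $B\le CR_1$ and $KT/B\le CR_2$. When $R_2>T/128$, the second inequality follows from $B\ge K$. These lower bounds also hold against adversaries, who may play i.i.d. ∎

### C.2 Proof of Theorem 5.3

Put $\delta=1/\log T$ and $\varepsilon=T^{-0.48}$. Call $F\subseteq\mathcal A$ a *face* of $q$ if it is the zero set of a nonnegative vector in $L_q$. The faces include $\mathcal A$ and are closed under intersection.

**The policy.** Replace every reward $Y$ by a Bernoulli variable of mean $\delta+(1-2\delta)Y$. This keeps the mean vector in $L_q$, moves it into $[\delta,1-\delta]^K$, and multiplies regret by $1-2\delta$. From now on $\mu$ denotes the new means. If an instruction below cannot be carried out, the policy acts arbitrarily.

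1. Play each action $n=\lceil T^{0.4}\rceil$ times, and put $\eta=2\sqrt{\Lambda/n}$. Let $\mathcal Q$ contain the families $q'$ with $\sigma_{q'}\ge\delta$ whose rows are within $\eta$ of the empirical marginals. Choose $q'\in\mathcal Q$ with $V_T(q')\le\inf_{\mathcal Q}V_T+1$.
2. Run the elimination procedure of PEM with every phase direct, through the first phase with $2^{-\ell}\le\varepsilon$. Let $S$ and $c$ be the outputs.
3. Let $F$ be the smallest face of $q'$ containing $S$. Among the vectors $v\in L_{q'}\cap[0,1]^K$ that vanish on $F$, choose one maximizing $\min_{a\notin F}v_a$.
4. Run a policy $\pi'$ whose regret on $\mathcal L(q')$ is at most $V_T(q')+1$, giving it contexts simulated independently from $q'$. When it requests $a\in F$, play $a$ and pass on the reward. When it requests $a\notin F$, play a fixed member of $S$ and pass on a simulated Bernoulli reward of mean $c-\delta v_a/2$.

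**The first two steps.** Fix $q$ and let $T$ be large. Implicit constants may depend on $q$, but not on $\nu\in\mathcal L(q)$. By (2.1) and the analysis in Appendix B.1, the following all hold with probability $1-O(1/T)$:

- $q\in\mathcal Q$, so that $V_T(q')\le V_T(q)+1$;
- $S$ contains an optimal action, and all its gaps are $O(\varepsilon)$;
- $|c-\max_a\mu_a|=O(\varepsilon)$;
- steps 1 and 2 cost $\tilde O(T^{0.48})$.

Condition on such an outcome.

**The face.** Use the minors from the proof of Lemma 3.4. Each extreme ray of the cone $L_q\cap\mathbb R_+^K$ is determined by $r-1$ independent tight constraints. The cone is therefore generated by those vectors $\pm[I,\cdot]$ that are nonnegative. By (A.1), the same choices of $I$ and sign generate the cone for $q'$, with entries changed by factors $1+o(1)$.

So $q$ and $q'$ have the same faces. The sum of the $q'$-generators that vanish on $S$ has zero set $F$, and its other entries are $\Theta(1)$. Hence $v_a=\Omega(1)$ for $a\notin F$.

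The gap vector of $\mu$ is a nonnegative combination of the $q$-generators. Those that vanish on $S$ also vanish on $F$. Every other generator has coefficient $O(\varepsilon)$, because the gaps on $S$ are $O(\varepsilon)$. Thus all gaps on $F$ are $O(\varepsilon)$.

**The simulation.** By Lemma 3.3, $\mu-c\mathbf1=Qg$ on $F$ for some $g$ with $\|g\|=O(\varepsilon)$. Define
$$\mu'=c\mathbf1-\delta v/2+Q'g\ \in\ L_{q'}\cap[\delta/4,\,1-\delta/4]^K.$$
On $F$, this differs from $\mu$ by $O(\eta\varepsilon)$. Off $F$, it differs from the simulated means by $O(\varepsilon)$, and its gaps are $\Omega(\delta)$.

Consider the ideal run of $\pi'$ on Bernoulli rewards with means $\mu'$. Its regret is at most $V_T(q)+2=\tilde O(\sqrt T)$. It therefore makes $\tilde O(\sqrt T)$ requests outside $F$ in expectation. The divergence from the ideal run to the actual one is
$$\tilde O\big(T\eta^2\varepsilon^2+\sqrt T\varepsilon^2\big)=\tilde O(T^{-0.36}),$$
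so their total variation is $\tilde O(T^{-0.18})$.

As a function of the request sequence, our sum of gaps in step 4 lies in $[0,O(T\varepsilon)]$. It exceeds the sum of the $\mu'$-gaps of the requests by at most $O(T\eta\varepsilon)$. Its actual expectation is thus at most
$$V_T(q)+2+\tilde O(T^{0.32})+\tilde O(T^{0.52-0.18}).$$
In the original scale, the total regret is at most
$$\frac{V_T(q)+\tilde O(T^{0.48})}{1-2\delta}.$$
Theorem 5.1 gives $V_T(q)\ge\sqrt T/12$, so the upper limit of the ratio is at most one. The ratio is at least one by definition. ∎

### C.3 Proof of Proposition 5.4

**The open set.** Put $n=M/2$ and label the contexts $(i,\pm)$, for $i\le n$. Let $f^0(i,\pm)=1/2\pm1/4$, and define
$$q^0_a(i,\pm)=\frac{1+\frac12\mathbf1\{i=a\}}{M+1}\quad(a\le n),\qquad q^0_a(i,\pm)=\frac{1\mp1/4}{M}\quad(a>n).$$
The first $n$ rows are linearly independent and have mean reward $1/2$ under $f^0$. The other rows have mean reward $7/16$.

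So $q^0$ has an open neighbourhood $\mathcal O$ on which two things hold. First, all entries of $q$ lie in $(1/(2M),2/M)$. Second, some $f_q$ with $\|f_q-f^0\|_\infty\le1/8$ gives mean exactly $1/2$ to the first $n$ actions, and less to the others.

If $q\in\mathcal O$ is known, then $Yq_b(Z)/q_A(Z)\in[0,4]$ is an unbiased estimate of $\mu_b$ for every $b$, in every environment of $\mathcal B(q)$. Exponential weights on these estimates has regret $C\sqrt{T\log K}$.

**The lower bound.** Put $\Delta=\sqrt{n/(32T)}$ and $u(i,\pm)=\pm1/M$, and let $T$ be large enough that $\Delta\le1/4$. For $b\le n$, obtain $q^{(b)}$ from $q\in\mathcal O$ by adding $\Delta u$ to row $b$. Keep Bernoulli rewards with conditional mean $f_q$.

Under $q^{(b)}$, action $b$ beats every other action by at least $\Delta/8$. Each play of $b$ contributes at most $4\Delta^2$ to the divergence from the environment $(q,f_q)$, and other plays contribute nothing. Hence every marginal-free policy satisfies
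$$\frac1n\sum_{b\le n}\mathbb E_b[1-N_b/T]\ge1-\frac1n-\sqrt{2\Delta^2T/n}\ge\frac14.$$

Define
$$\varphi_T(q)=\min\Big\{1,\ 64\sup_fR_{(q,f),\pi_T}(T)/\sqrt{MT}\Big\},$$
where the supremum is over Bernoulli reward mechanisms $f\in[0,1]^M$. This function is continuous in $q$. Since $\Delta T/8=\sqrt{MT}/64$, we have shown that
$$\frac1n\sum_{b\le n}\varphi_T(q^{(b)})\ge\frac14\qquad(q\in\mathcal O).$$

Integrate over any measurable $W\subseteq\mathcal O$. Each map $q\mapsto q^{(b)}$ is a translation tending to zero, and $0\le\varphi_T\le1$. Continuity of translation in $L^1$ therefore gives $\liminf_T\int_W\varphi_T\ge|W|/4$. By the reverse Fatou lemma, $\int_W\limsup_T\varphi_T\ge|W|/4$. As $W$ was arbitrary, $\limsup_T\varphi_T\ge1/4$ almost everywhere on $\mathcal O$. ∎
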